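\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\wt}{\widetilde}
\newcommand{\ov}{\overline}
\newcommand{\Lreg}{L_{\mathrm{reg}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Softmax}{Softmax}

\title{A Short Convergence Proof for Two-Layer Regression\\ with Nonlinear Units}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Softmax and ReLU are two basic nonlinear units of large language models. Deng, Song and Xie studied regularized regression through a ReLU layer followed by a softmax layer. Their main theorem says that an approximate Newton method gets within $\epsilon$ of the optimum $x^*$ in $O(\log(\|x_0-x^*\|_2/\epsilon))$ iterations, each of input-sparsity cost.

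We prove this theorem in about a page, using no outside lemma. The Hessian in the logits is a product of two simple matrices, which gives all the estimates we need. The Hessian at $x_0$ then serves as the approximate Hessian at every step. It is computed once, within the cost of multiplying the two layers as dense matrices. The original assumptions are inconsistent as printed, so we work under weaker ones that can be satisfied. We also show that arbitrary spectral approximations of the Hessian cost an additional number of iterations logarithmic in the condition number, and that this is tight.
\end{abstract}

\section{Introduction}

{\bf Large language models.} The networks behind large language models alternate linear maps with a few kinds of nonlinear unit \cite{vsp17}. Their training is hard to analyze as a whole. A line of work therefore isolates one or two units and studies the resulting regression problem \cite{lsz23,dls23,dsx23,lswy23}.

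\paragraph{Non-linear units.} Two units appear in this paper.

\begin{definition}[Softmax and ReLU]
For a real vector $z$, the vectors $\Softmax(z)$ and $\phi(z)$ have entries $\Softmax(z)_i := \exp(z_i)/\sum_j \exp(z_j)$ and $\phi(z)_i := \max\{0,z_i\}$.
\end{definition}

\paragraph{Attention-motivated regression.} Deng, Li and Song \cite{dls23} modeled one row of an attention matrix by fitting $\Softmax(Ax)$ to a target $b$. Deng, Song and Xie \cite{dsx23} put a ReLU layer in front of the softmax.

\begin{definition}[Two-layer regression \cite{dsx23}]\label{def:problem}
Given $A_1\in\R^{n\times d}$, $A_2\in\R^{m\times n}$, $b,w\in\R^m$ and $W:=\diag(w)$, the task is to minimize
\begin{align*}
\Lreg(x) := \frac12\|\Softmax(A_2\phi(A_1x))-b\|_2^2+\frac12\|WA_2\phi(A_1x)\|_2^2 .
\end{align*}
\end{definition}

While the set of active ReLU units is fixed, $A_2\phi(A_1x)=Cx$ for a single matrix $C$. The main theorem of \cite{dsx23} (Theorem 20 there, stated formally in Appendix H) concerns Newton steps whose Hessian is accurate to a factor $1\pm0.01$. From a good initial point $x_0$, it promises distance $\epsilon$ from the optimum $x^*$ with probability $1-\delta$, after $O(\log(\|x_0-x^*\|_2/\epsilon))$ iterations of cost $O((\nnz(C)+d^\omega)\poly(\log(m/\delta)))$ each.

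The original proof differentiates a chain of auxiliary functions entry by entry and finds a Lipschitz constant for each of them. It then imports a sparsification lemma from \cite{dsw22} and a shrinking lemma from \cite{lsz23}. We know of no shorter proof in the literature. This paper does the following.
\begin{itemize}
\item We write the Hessian in the logits as a product $(J+Q)J$. The product rule then bounds its norm by $13/4$ and its Lipschitz constant by $13$, on all of $\R^m$. This replaces Appendices B--G of \cite{dsx23}.
\item We prove the main theorem (Theorem~\ref{thm:main}) by reusing the Hessian at $x_0$, as in the classical chord method. This removes both imported lemmas. The algorithm is deterministic, and an iteration costs $O(\nnz(C)+d^2)$. Its preprocessing forms $C$ and one exact Hessian.
\item We give a second short argument for sampled Hessians, which needs no exact Hessian (Theorem~\ref{thm:sampled}). It costs $O(\log\kappa)$ more iterations, where $\kappa$ is the condition number of $WC$. Spectral accuracy alone cannot avoid this term (Proposition~\ref{prop:lower}).
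\end{itemize}
The assumptions printed in \cite{dsx23} contradict one another at $x=0$. We make no use of this contradiction: each of our assumptions is a direct weakening of theirs, and ours can be satisfied. Section~\ref{sec:compare} gives the comparison.

\paragraph{Roadmap.} Section~\ref{sec:preli} fixes notation, and Section~\ref{sec:model} computes the Hessian. Section~\ref{sec:distance} completes the proof of the main theorem. Section~\ref{sec:sampled} treats sampled Hessians and the loss value. Section~\ref{sec:related} discusses related work, and Section~\ref{sec:conclusion} concludes.

\section{Preliminary}\label{sec:preli}

We write $u\circ v$ for the entrywise product, and ${\bf 1}[u]$ for the $0/1$ vector that marks the positive entries of $u$. We call ${\bf 1}[A_1x]$ the \emph{ReLU state} of $x$. For a matrix $A$, $\|A\|$ is the spectral norm, $\sigma_{\min}(A):=\min_{\|v\|_2=1}\|Av\|_2$, and $\nnz(A)$ is the number of nonzero entries. Arithmetic operations and $\exp$ have unit cost, and $d\times d$ matrices are multiplied or inverted in time $O(d^\omega)$.

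\section{Model Overview}\label{sec:model}

Section~\ref{sec:logits} expresses the model in terms of the logits. Section~\ref{sec:hessian} computes its Hessian.

\subsection{The model in the logits}\label{sec:logits}

\begin{definition}\label{def:model}
Given an initial point $x_0\in\R^d$, we define for $z\in\R^m$ and $x\in\R^d$
\begin{itemize}
\item $\ell(z):=\frac12\|\Softmax(z)-b\|_2^2$ and $B(z):=\nabla^2\ell(z)$,
\item $F(z):=\ell(z)+\frac12\|Wz\|_2^2$,
\item $C:=A_2\diag({\bf 1}[A_1x_0])A_1$ and $G(x):=F(Cx)$.
\end{itemize}
\end{definition}

We have $\Lreg(x)=F(A_2\phi(A_1x))$. Hence $\Lreg(x)=G(x)$ whenever $x$ has the ReLU state of $x_0$. The function $G$ is smooth, with gradient and Hessian
\begin{align*}
g(x):=C^\top(W^2Cx+\nabla\ell(Cx)),\qquad H(x):=C^\top(W^2+B(Cx))C .
\end{align*}

\subsection{Hessian of the loss function}\label{sec:hessian}

\begin{lemma}[Product form]\label{lem:product}
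For $z\in\R^m$, let
\begin{itemize}
\item $f:=\Softmax(z)$ and $c:=f-b$,
\item $J:=\diag(f)-ff^\top$,
\item $Q:=\diag(c)-\langle f,c\rangle I-fc^\top$.
\end{itemize}
Then $\nabla\ell(z)=Jc=f\circ c-\langle f,c\rangle f$ and $B(z)=(J+Q)J$.
\end{lemma}

\begin{proof}
Let a prime denote the derivative in a direction $v\in\R^m$. The quotient rule gives $f'=c'=Jv$, so $\nabla\ell=Jc$. Since $J'=\diag(f')-f'f^\top-f(f')^\top$, we have $J'c=Qf'$. Therefore $Bv=Jc'+J'c=(J+Q)Jv$.
\end{proof}

\section{Convergence of distance to the optimal point}\label{sec:distance}

We bound the Hessian in Sections~\ref{sec:lip} and~\ref{sec:pd}, and prove the main theorem in Section~\ref{sec:analysis}. Section~\ref{sec:compare} compares it with the statement in \cite{dsx23}.

\subsection{Hessian is bounded and Lipschitz}\label{sec:lip}

\begin{assumption}[Bounded parameters]\label{ass:bounded}
$R>4$, $\max\{\|A_1\|,\|A_2\|\}\le R$ and $\|b\|_2\le1$.
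\end{assumption}

In particular $\|C\|\le R^2$. The next lemma uses only the bound on $b$.

\begin{lemma}\label{lem:bounds}
If $\|b\|_2\le1$, then for all $y,z\in\R^m$
\begin{align*}
\|B(z)\|\le 13/4\qquad\text{and}\qquad\|B(y)-B(z)\|\le13\|y-z\|_2 .
\end{align*}
\end{lemma}

\begin{proof}
The matrix $J$ is symmetric and its absolute row sums are $2f_i(1-f_i)\le\frac12$, so $\|J\|\le\frac12$. From $\|f\|_2\le1$ and $\|c\|_2\le2$ we get $\|Q\|\le6$. Lemma~\ref{lem:product} now gives $\|B\|\le\frac{13}{2}\cdot\frac12$.

In a unit direction we have $\|f'\|_2=\|c'\|_2\le\frac12$. Differentiating term by term gives $\|J'\|\le3\|f'\|_2\le\frac32$ and $\|Q'\|\le(1+3+3)\|f'\|_2\le\frac72$. Hence
\begin{align*}
\|B'\|\le\|J'+Q'\|\,\|J\|+\|J+Q\|\,\|J'\|\le5\cdot\frac12+\frac{13}{2}\cdot\frac32<13 .
\end{align*}
Integrating along the segment from $z$ to $y$ finishes the proof.
\end{proof}

\subsection{Hessian is PD}\label{sec:pd}

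\begin{assumption}[Regularization]\label{ass:w}
$\sigma:=\sigma_{\min}(C)>0$, $l>0$, and $w_i^2\ge20+\lambda$ for all $i$, where $\lambda:=l/(R^2\sigma)$.
\end{assumption}

By Lemma~\ref{lem:bounds}, $W^2+B(z)\succeq\lambda I$ for all $z$. Thus for all $x\in\R^d$,
\begin{align}\label{eq:pd}
H(x)\succeq\lambda\, C^\top C\succ0 .
\end{align}

\subsection{Convergence analysis}\label{sec:analysis}

\begin{assumption}[Optimal point]\label{ass:opt}
The point $x^*$ is a local minimizer of $\Lreg$, and all points of some neighborhood of $x^*$ have the ReLU state of $x_0$.
\end{assumption}

Then $\Lreg=G$ near $x^*$, so $g(x^*)=0$. Integrating $H$ along the segment from $x^*$ to $x$ gives
\begin{align}\label{eq:mean}
g(x)=C^\top(W^2+\ov B(x))C(x-x^*),\qquad \ov B(x):=\int_0^1B(Cx^*+\tau C(x-x^*))\,\mathrm{d}\tau .
\end{align}

\begin{assumption}[Initial point]\label{ass:init}
The distance $r:=\|x_0-x^*\|_2$ satisfies $Mr\le0.1\,l$, where $M:=m^{1.5}\sqrt{nd}\exp(5R^3)$.
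\end{assumption}

\begin{algorithm}[!ht]
\caption{Approximate Newton method with one Hessian}\label{alg:main}
\begin{algorithmic}[1]
\State Form $C$ and $\wt H\gets H(x_0)$, and invert $\wt H$ \Comment{Preprocessing}
\For{$t=0,\dots,T-1$}
\State $x_{t+1}\gets x_t-\wt H^{-1}g(x_t)$
\EndFor
\State \Return $x_T$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main theorem]\label{thm:main}
Under Assumptions~\ref{ass:bounded}, \ref{ass:w}, \ref{ass:opt} and~\ref{ass:init}, Algorithm~\ref{alg:main} has the following properties.
\begin{itemize}
\item Part 1. $\|x_{t+1}-x^*\|_2\le0.01\|x_t-x^*\|_2$ for all $t$. So for any $\epsilon\in(0,r)$, $T=\lceil\log_{100}(r/\epsilon)\rceil$ iterations give $\|x_T-x^*\|_2\le\epsilon$.
\item Part 2. $0.99H(x_t)\preceq\wt H\preceq1.01H(x_t)$ for all $t$.
\item Part 3. Each iteration takes time $O(\nnz(C)+d^2)$. Once $C$ is formed, the rest of the preprocessing takes time $O(md^{\omega-1})$.
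\end{itemize}
\end{theorem}

\begin{proof}
Let $e_t:=x_t-x^*$ and $\Delta:=0.01\,l/R^4$. Every $x$ with $\|x-x^*\|_2\le r$ satisfies
\begin{align}\label{eq:close}
\|B(Cx_0)-B(Cx)\|\le13R^2\cdot2r\le\Delta ,
\end{align}
where the first step is Lemma~\ref{lem:bounds}, and the second uses $r\le0.1\,l/M$ and $M\ge(5R^3)^3/6\ge260R^6$.

{\bf Proof of Part 1.} By induction we may assume $\|e_t\|_2\le r$. Averaging Eq.~\eqref{eq:close} over a segment gives $\|B(Cx_0)-\ov B(x_t)\|\le\Delta$. By the update rule and Eq.~\eqref{eq:mean},
\begin{align*}
\wt He_{t+1}=\wt He_t-g(x_t)=C^\top(B(Cx_0)-\ov B(x_t))Ce_t .
\end{align*}
Taking the inner product with $e_{t+1}$ and using Eq.~\eqref{eq:pd}, we get $\lambda\|Ce_{t+1}\|_2^2\le\Delta\|Ce_{t+1}\|_2\|Ce_t\|_2$. Therefore
\begin{align*}
\|e_{t+1}\|_2\le\frac{\|Ce_{t+1}\|_2}{\sigma}\le\frac{\Delta R^2}{\lambda\sigma}\|e_t\|_2=0.01\|e_t\|_2 ,
\end{align*}
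where the second step uses $\|C\|\le R^2$, and the third uses $\lambda\sigma=l/R^2$.

{\bf Proof of Part 2.} Since $\sigma\le R^2$, we have $\Delta\le0.01\lambda$. Eq.~\eqref{eq:close} and Eq.~\eqref{eq:pd} then give $\pm(\wt H-H(x_t))\preceq0.01\lambda\, C^\top C\preceq0.01H(x_t)$.

{\bf Proof of Part 3.} An iteration multiplies a vector by each of $C$, $C^\top$ and $\wt H^{-1}$. By Lemma~\ref{lem:product}, the remaining work is $O(1)$ per row of $C$. The zero rows can be handled together. They share the logit $0$, and affect $g$ only through the softmax denominator and $\langle f,c\rangle$. So it suffices to store their number and the sum of their $b_i$.

The matrices $J$ and $Q$ are diagonal plus rank one, so $(W^2+B(Cx_0))C$ takes time $O(md)$. Multiplying by $C^\top$ in $d\times d$ blocks and inverting the result takes time $O(md^{\omega-1})$, since $\sigma>0$ forces $m\ge d$.
\end{proof}

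\subsection{Comparison with the original statement}\label{sec:compare}

\paragraph{Assumptions.} Assumptions~\ref{ass:bounded} and~\ref{ass:init} are those of \cite{dsx23}.

For the weights, \cite{dsx23} require $w_i^2\ge20+l/\sigma^2$ in the main text and $w_i^2\ge20+l/\sigma$ in the formal theorem. Either implies our bound, because $R^2\ge\max\{\sigma,1\}$. The condition $\sigma>0$ is implicit in their statement, which divides by $\sigma$ and inverts a matrix of the form $C^\top\wt DC$.

They further assume that the ReLU state is constant on $S:=\{x:\|x\|_2\le R\}$, and that $x^*$ minimizes $\Lreg$ on $S$ with $\|x^*\|_2\le R-0.1\,l/M$. The ball of radius $0.1\,l/M$ about $x^*$ then lies in $S$ and contains $x_0$, which gives Assumption~\ref{ass:opt}. By Part 1 the iterates stay in this ball, where $G=\Lreg$.

We do not use their remaining assumptions: full rank of $A_1$ and $A_2$, lower bounds on $n$ and on the number of active units, and stationarity of the unregularized loss at $x^*$. Some weakening is needed for the theorem to have content. No unit is active at $x=0$, so a state that is constant on $S$ violates the lower bound on active units. Appendix~\ref{app:lower} gives instances that satisfy our four assumptions.

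\paragraph{Conclusion and cost.} Parts 1 and 3 give the iteration count and the time per iteration claimed in \cite{dsx23}, with failure probability zero. Part 2 says that Algorithm~\ref{alg:main} follows their update rule with the Hessian accuracy they prescribe. The difference is that $\wt H$ is obtained by reuse instead of by sampling.

The time bound of \cite{dsx23} does not depend on $n$, so it leaves out the cost of forming $C$. For dense layers, block multiplication forms $C$ in time $O(mnd^{\omega-2})$. Our one Hessian fits within this bound, because $\sigma>0$ forces $n\ge d$. If $C$ is given or the layers are sparse, that Hessian may be the dominant cost. The next section avoids it.

\section{Sampled Hessians and convergence of the loss value}\label{sec:sampled}

Nothing in this section is needed for Theorem~\ref{thm:main}. Let
\begin{align*}
P:=C^\top W^2C,\qquad\|v\|_P:=\|WCv\|_2,\qquad\kappa:=\|WC\|/\sigma_{\min}(WC).
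\end{align*}
Since $\|B\|\le13/4$ and $w_i^2\ge20$, every Hessian $H(x)$ is within a factor $1\pm\frac16$ of the fixed matrix $P$. This gives convergence with no Lipschitz estimate and no bound on $r$.

\begin{theorem}[Arbitrary approximate Hessians]\label{thm:sampled}
Suppose that
\begin{itemize}
\item $\|b\|_2\le1$, $\sigma_{\min}(C)>0$, $w_i^2\ge20$ for all $i$, and Assumption~\ref{ass:opt} holds,
\item $x_{t+1}=x_t-\eta\wt H_t^{-1}g(x_t)$, where $0<\eta\le1$ and $\wt H_t$ is symmetric,
\item for each $t$, either $0.8P\preceq\wt H_t\preceq1.2P$ or $0.99H(x_t)\preceq\wt H_t\preceq1.01H(x_t)$.
\end{itemize}
Then for all $t$ we have
\begin{itemize}
\item Part 1. $\|x_t-x^*\|_2\le\kappa(1-\eta/2)^t\|x_0-x^*\|_2$.
\item Part 2. $G(x_t)-G(x^*)\le1.4\exp(-\eta t)\,(G(x_0)-G(x^*))$.
\end{itemize}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:sampled}.
\end{proof}

A single sketch provides $\wt H_t$ for the whole run, by the following result.

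\begin{fact}[Sparse subspace embedding \cite{coh16}]\label{fac:embed}
Let $A\in\R^{m\times d}$ and $\delta\in(0,0.1)$. A random sparse sign matrix $\Pi$, suitably scaled, with $O(d\log(d/\delta))$ rows and $O(\log(d/\delta))$ nonzero entries per column satisfies $0.8A^\top A\preceq(\Pi A)^\top\Pi A\preceq1.2A^\top A$ with probability at least $1-\delta$.
\end{fact}

Let $A$ consist of the nonzero rows of $WC$, and take $\wt H_t:=(\Pi A)^\top\Pi A$ for all $t$. Forming and inverting this matrix takes time $O((\nnz(C)+d^\omega)\log(d/\delta))$, which is within the budget for one iteration in \cite{dsx23}. With $\eta=1$, Part 1 gives distance $\epsilon$ after $\lceil\log_2(\kappa r/\epsilon)\rceil$ iterations of cost $O(\nnz(C)+d^2)$. This count is $O(\log(r/\epsilon))$ once $\epsilon\le r/(2\kappa)$. In general, the factor $\kappa$ in Part 1 cannot be removed.

\begin{proposition}\label{prop:lower}
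For every $\kappa\ge100$, there is an instance with this condition number that satisfies the assumptions of Theorem~\ref{thm:main}, and a diagonal matrix $\wt D$, such that $\wt H:=C^\top\wt DC$ has the following properties.
\begin{itemize}
\item $0.99H(x)\preceq\wt H\preceq1.01H(x)$ for all $x$.
\item The iterates $x_{t+1}=x_t-\wt H^{-1}g(x_t)$ keep the ReLU state of $x_0$, and for all $t\ge1$ they satisfy $\|x_t-x^*\|_2\ge\frac38\kappa\cdot250^{-t}\,r>0$.
\end{itemize}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

So the Euclidean contraction by $0.4$, which \cite{dsx23} take from \cite[Lemma 6.10]{lsz23}, does not follow from spectral accuracy alone. This is why Theorem~\ref{thm:main} specifies the approximate Hessian.

For the loss value, take $\eta=1/N$ with $N\ge1$. Part 2 gives an iteration count linear in $N$, where the second theorem of \cite{dsx23} (Theorem 29) has $N^2$. However, our bound concerns $G$, so it applies to $\Lreg$ only at iterates with the state of $x_0$. That theorem allows the state to change, and Appendix~\ref{app:loss} shows that Newton's method can then stall above the minimum.

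\section{Related Work}\label{sec:related}

{\bf Attention-inspired regression.} The closest work is \cite{dsx23}. The model, the theorem and the decomposition $H=C^\top(W^2+B)C$ come from there, and expanding $(J+Q)J$ recovers their five-term formula for $B$. Their plan of proof follows \cite{lsz23} on exponential regression and \cite{dls23} on softmax regression. \cite{lswy23} applied the same plan to a model whose first layer is a softmax.

\paragraph{Softmax estimates.} The formula for $J$ is standard. The bound $\|J\|\le\frac12$ follows from an inequality of B\"ohning \cite{boh92}, and Nair \cite{nai25} proved it in all $\ell_p$ norms.

\paragraph{Reusing a Hessian.} Algorithm~\ref{alg:main} is the chord method, and the error recursion in our proof is the standard one for it \cite[Chapter 5]{kel95}. \cite{sha67} and \cite{dcj23} studied methods that refresh the Hessian periodically. What we add is that the assumptions of \cite{dsx23} already let one Hessian serve for the whole run.

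\paragraph{Sketched Newton methods.} Sparse embeddings of the kind in Fact~\ref{fac:embed} were analyzed in \cite{nn13,coh16}. \cite{pw16} proved contraction in the Hessian norm for sketched least squares. \cite{mbr19} observed that one sketch suffices on a region where all Hessians are comparable. Theorem~\ref{thm:sampled} uses both ideas, the region here being all of $\R^d$. The Euclidean rate in \cite[Lemma 7]{xyr16} contains the square root of the condition number of the Hessian, in agreement with Proposition~\ref{prop:lower}.

\section{Conclusion}\label{sec:conclusion}

The convergence theorem for softmax-ReLU regression follows from a product formula for the Hessian and one inner-product estimate. The iteration count free of $\kappa$ uses one exact Hessian in the preprocessing. We do not know whether the same count can be achieved when $C$ is given and the preprocessing is also limited to $O((\nnz(C)+d^\omega)\poly(\log(m/\delta)))$ time. Finding the ReLU state of the optimum is a separate problem, which this paper does not address.

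\begin{thebibliography}{LSWY23}

\bibitem[B\"oh92]{boh92}
Dankmar B\"ohning. Multinomial logistic regression algorithm. {\em Annals of the Institute of Statistical Mathematics}, 44:197--200, 1992.

\bibitem[Coh16]{coh16}
Michael B. Cohen. Nearly tight oblivious subspace embeddings by trace inequalities. In {\em SODA}, 2016.

\bibitem[DCJ23]{dcj23}
Nikita Doikov, El Mahdi Chayti, and Martin Jaggi. Second-order optimization with lazy Hessians. In {\em ICML}, 2023. arXiv:2212.00781.

\bibitem[DLS23]{dls23}
Yichuan Deng, Zhihang Li, and Zhao Song. Attention scheme inspired softmax regression. arXiv:2304.10411, 2023.

\bibitem[DSW22]{dsw22}
Yichuan Deng, Zhao Song, and Omri Weinstein. Discrepancy minimization in input-sparsity time. arXiv:2210.12468, 2022.

\bibitem[DSX23]{dsx23}
Yichuan Deng, Zhao Song, and Shenghao Xie. Convergence of two-layer regression with nonlinear units. arXiv:2308.08358, 2023.

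\bibitem[Kel95]{kel95}
C. T. Kelley. {\em Iterative Methods for Linear and Nonlinear Equations}. SIAM, 1995.

\bibitem[LSWY23]{lswy23}
Zhihang Li, Zhao Song, Zifan Wang, and Junze Yin. Local convergence of approximate Newton method for two layer nonlinear regression. arXiv:2311.15390, 2023.

\bibitem[LSZ23]{lsz23}
Zhihang Li, Zhao Song, and Tianyi Zhou. Solving regularized exp, cosh and sinh regression problems. arXiv:2303.15725, 2023.

\bibitem[MBR19]{mbr19}
Ulysse Marteau-Ferey, Francis Bach, and Alessandro Rudi. Globally convergent Newton methods for ill-conditioned generalized self-concordant losses. arXiv:1907.01771, 2019.

\bibitem[Nai25]{nai25}
Pravin Nair. Softmax is $1/2$-Lipschitz: A tight bound across all $\ell_p$ norms. arXiv:2510.23012, 2025.

\bibitem[NN13]{nn13}
Jelani Nelson and Huy L. Nguyen. OSNAP: Faster numerical linear algebra algorithms via sparser subspace embeddings. In {\em FOCS}, 2013.

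\bibitem[PW16]{pw16}
Mert Pilanci and Martin J. Wainwright. Iterative Hessian sketch: Fast and accurate solution approximation for constrained least-squares. {\em Journal of Machine Learning Research}, 17, 2016.

\bibitem[Sha67]{sha67}
V. E. Shamanskii. A modification of Newton's method. {\em Ukrainian Mathematical Journal}, 19, 1967.

\bibitem[VSP+17]{vsp17}
Ashish Vaswani et al. Attention is all you need. In {\em NeurIPS}, 2017.

\bibitem[XYR+16]{xyr16}
Peng Xu, Jiyan Yang, Farbod Roosta-Khorasani, Christopher R\'e, and Michael W. Mahoney. Sub-sampled Newton methods with non-uniform sampling. arXiv:1607.00559, 2016.

\end{thebibliography}

\appendix
\section*{Appendix}

{\bf Roadmap.} Appendix~\ref{app:sampled} proves Theorem~\ref{thm:sampled}. Appendix~\ref{app:examples} gives the two examples used in Section~\ref{sec:sampled}.

\section{Arbitrary approximate Hessians}\label{app:sampled}

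\begin{proof}[Proof of Theorem~\ref{thm:sampled}]
Lemma~\ref{lem:bounds} and $w_i^2\ge20$ give $\pm B(z)\preceq\frac16W^2$. Hence for all $x$,
\begin{align}\label{eq:dominate}
\tfrac56P\preceq H(x)\preceq\tfrac76P .
\end{align}
Since $0.99\cdot\frac56>0.8$ and $1.01\cdot\frac76<1.2$, both cases of the hypothesis give $0.8P\preceq\wt H_t\preceq1.2P$.

{\bf Proof of Part 1.} Let $e_t:=x_t-x^*$, and put
\begin{align*}
U:=P^{-1/2}\wt H_tP^{-1/2},\qquad V:=P^{-1/2}C^\top(W^2+\ov B(x_t))CP^{-1/2}.
\end{align*}
Then $\|U-I\|\le\frac15$. Averaging Eq.~\eqref{eq:dominate} gives $\|V-I\|\le\frac16$. By Eq.~\eqref{eq:mean},
\begin{align*}
P^{1/2}e_{t+1}=\big((1-\eta)I+\eta\,U^{-1}(U-V)\big)P^{1/2}e_t .
\end{align*}
Here $\|U^{-1}(U-V)\|\le\frac54(\frac15+\frac16)<\frac12$. Therefore
\begin{align}\label{eq:contract}
\|e_t\|_P\le(1-\eta/2)^t\|e_0\|_P .
\end{align}
Part 1 follows from $\sigma_{\min}(WC)\|v\|_2\le\|v\|_P\le\|WC\|\,\|v\|_2$.

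{\bf Proof of Part 2.} Since $g(x^*)=0$, Taylor's theorem and Eq.~\eqref{eq:dominate} give
\begin{align*}
\tfrac5{12}\|x-x^*\|_P^2\le G(x)-G(x^*)\le\tfrac7{12}\|x-x^*\|_P^2 .
\end{align*}
Apply the upper bound at $x_t$ and the lower bound at $x_0$. Then use Eq.~\eqref{eq:contract} and $(1-\eta/2)^2\le\exp(-\eta)$.
\end{proof}

\section{Examples}\label{app:examples}

Both examples have $m=2$, $R=5$, $l=1$, $b=(1,0)$ and $w_1^2=w_2^2\ge20$. By Lemma~\ref{lem:product},
\begin{align}\label{eq:two}
\nabla\ell(z)=-2f_1f_2^2\cdot(1,-1).
\end{align}
The function $F$ is strongly convex by Lemma~\ref{lem:bounds}. Its unique minimizer solves $w_1^2z=-\nabla\ell(z)$, so it equals $(\zeta,-\zeta)$ for some $\zeta>0$.

\subsection{Spectral accuracy does not give Euclidean contraction}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
{\bf The instance.} Let $s:=1/\kappa\le0.01$, $W:=s^{-1}I$, and
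\begin{align*}
A_1:=\begin{pmatrix}1&1\\-1&1\\0&1\end{pmatrix},\qquad
A_2:=\begin{pmatrix}1/2&-1/2&s\\1/2&-1/2&-s\end{pmatrix},\qquad\text{so that}\quad
A_2A_1=\begin{pmatrix}1&s\\1&-s\end{pmatrix}.
\end{align*}
Let $x^*:=(0,\zeta/s)$. All three units are active at every point within distance $\zeta/(2s)$ of $x^*$. Also $A_2\phi(A_1x^*)=(\zeta,-\zeta)$, so $x^*$ is a global minimizer of $\Lreg$.

Take $x_0:=x^*+(r,0)$ with $r:=\min\{\zeta/2,\,0.1/M\}$. Then $C=A_2A_1$, with singular values $\sqrt2$ and $\sigma=\sqrt2s$. So $WC$ has condition number $\kappa$, and $w_i^2=s^{-2}\ge20+l/\sigma^2$. All four assumptions of Theorem~\ref{thm:main} hold.

{\bf The approximate Hessian.} Let $\gamma:=1/200$ and $\wt D:=s^{-2}\diag(1,\,1/(1-\gamma))$. By Lemma~\ref{lem:bounds}, $s^2\|B\|\le\gamma/10$. So the eigenvalues of $s^2(W^2+B)$ lie in $[0.9995,1.0005]$, while those of $s^2\wt D$ lie in $[1,1.006]$. This proves the first property. Theorem~\ref{thm:sampled} now gives $\|x_t-x^*\|_2\le\kappa r\le\zeta/(2s)$, so the ReLU state never changes.

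{\bf The iterates.} Write $(p_t,q_t):=C(x_t-x^*)$, so that $p_0=q_0=r$. Since $C$ is invertible, Eq.~\eqref{eq:mean} gives
\begin{align*}
\begin{pmatrix}p_{t+1}\\q_{t+1}\end{pmatrix}
=\begin{pmatrix}0\\\gamma q_t\end{pmatrix}-\wt D^{-1}\ov B(x_t)\begin{pmatrix}p_t\\q_t\end{pmatrix},
\qquad\|\wt D^{-1}\ov B(x_t)\|\le\gamma/10 .
\end{align*}
If $|p_t|\le|q_t|$, it follows that $|p_{t+1}|\le0.2\gamma|q_t|$ and $|q_{t+1}|\ge0.8\gamma|q_t|$. By induction, $|q_t|\ge250^{-t}r$ and $|p_t|\le|q_t|/4$ for all $t\ge1$. The second coordinate of $x_t-x^*$ is $(p_t-q_t)/(2s)$, and its absolute value is at least $\frac38\kappa\cdot250^{-t}r$.
\end{proof}

\subsection{Newton's method can stall in the wrong ReLU state}\label{app:loss}

Let $d=1$, $n=6$, $w_i^2=21$, and
\begin{align*}
A_1:=(1,1,1,-1,-1,-1)^\top,\qquad A_2:=\begin{pmatrix}1&0&0&1&0&0\\-1&0&0&0&0&0\end{pmatrix}.
\end{align*}
Both matrices have full rank. At every $x\ne0$, three units are active and the matrix $C$ of that state has $\sigma_{\min}(C)\ge1$. So the assumptions of \cite[Theorem 29]{dsx23} hold at all $x\ne0$, with their parameters $\xi=3$ and $\theta=1/2$. No instance satisfies them at $x=0$.

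We have $\Lreg(x)=F(x,-x)$ for $x>0$, and $\Lreg(x)=F(|x|,0)$ for $x<0$. The minimum of $F$ is therefore attained at $x=\zeta$ and at no negative $x$. The function $u\mapsto F(u,0)$ is strongly convex, and by Eq.~\eqref{eq:two} its slope at $0$ is $-1/4$. Hence it has a stationary point $u_0>0$. Newton's method started at $x_0=-u_0$ never moves, and its loss stays above the minimum.

\end{document}
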